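# A Polynomial-Time Algorithm for Approximate Single-Loop Design with Connected, Nonconvex Frequency Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A frequency-domain specification for one feedback loop asks for a stable transfer function whose value at each frequency lies in a given plane set. Suppose these sets are the bounded, connected sublevel sets of a Lipschitz function. We solve the resulting nonconvex problem globally, in time polynomial in the ratio of the Lipschitz constant to the tolerance. The algorithm either proves that no stable transfer function of any order meets the specification, or returns a finite impulse response that meets it within the tolerance.

The tolerance is measured by the Green's functions of the allowed sets. It controls the ordinary constraint violation when the constraint function is subharmonic. For fixed bounds on the data, it also does so for forbidden-region constraints and for parametric robust performance.

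Under the Exponential Time Hypothesis, no such algorithm exists for disconnected sets, or for two unknown transfer functions. We also show that keeping the return-difference determinant off the negative real axis, while attenuating disturbances on a band, requires bandwidth exponential in the number of loops.

## 1. Introduction.

This paper concerns the problem of finding a bounded analytic function $f$ on the unit disc such that

$$\phi(\zeta,f(\zeta))\le 0\quad\text{for almost all }|\zeta|=1. \tag{1}$$

Here $\zeta$ is frequency, and $f$ is a stable controller or a Youla parameter. Polak and Mayne [1] proposed to automate frequency-response design by writing stability and performance as such functional inequalities. Their feasible directions algorithm finds stationary points within a fixed family of controllers. The constraints are not convex, and jamming at an infeasible point is excluded by an assumption which they note is hard to check. Thus a failed run does not show whether the specification, the controller family or the starting point is at fault.

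The same problem is the loop-shaping step of Horowitz's method [2], and the scalar case of Helton's $H^\infty$ optimization problem [3]. Convex specifications can be handled globally [4], as can certain robust design problems with a convex parametrization [5]. For nonconvex specifications one uses convex approximations [6], global search over a few parameters [7], or local descent [3,8]. When the controller structure is fixed, even stabilization is NP-hard [9].

There is a qualitative theory for scalar $f$ and connected, simply connected allowed sets. Helton and Marshall [10] proved uniqueness of the optimum under smoothness assumptions. Forstnerič [11] and Słodkowski [12] showed that the graphs of solutions fill a polynomial hull; Whittlesey [13] treats a vector case. To our knowledge, no algorithm with a polynomial running time has been given for this class.

Our main result, Theorem 2, gives one. It assumes a Lipschitz $\phi$ with bounded, connected sublevel sets in $w=f(\zeta)$, and it needs no initial design. Its tolerance is measured by Green's functions. Section 5 converts this to ordinary constraint violation for the single-loop problem of [1] and for robust performance, with the gain bounds held fixed. Section 6 shows, under the Exponential Time Hypothesis, that both connectedness and the restriction to one unknown are needed. It also determines a cost of the multivariable stability constraint of [1]. The exponent in our running time is very large, and we make no claim of practical efficiency.

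The algorithm has a conceptual and an implementable version. The first chooses the impulse response one term at a time, as in Schur's recursion, and uses Słodkowski's theorem to avoid backtracking. The second approximates the required hulls by deleting points from a grid in $\mathbb C^2$.

The deletion rule resembles viability algorithms [14]. Its use of small analytic discs is suggested by Poletsky's description of hulls [15]. The main difficulty is that grid errors could accumulate along arbitrarily long chains of discs. We absorb them with an exponential multiplier, a device akin to one used by Jones [16] for the $\bar\partial$ equation.

## 2. Definitions and Assumptions.

Let $\mathbb T$ be the unit circle, and give $\mathbb C^2$ the maximum norm. A function $f$ is *real* if $f(\bar z)=\overline{f(z)}$. Fix a rational tolerance $\varepsilon\in(0,1/2]$. For $\phi:\mathbb T\times\{|w|\le2\}\to\mathbb R$, put

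$$K_\zeta(\gamma)\triangleq\{w\mid\phi(\zeta,w)\le\gamma\}.$$

We assume:

**A1.** $\phi$ is 1-Lipschitz, and $\phi(\bar\zeta,\bar w)=\phi(\zeta,w)$.

**A2.** For $\zeta\in\mathbb T$ and $0\le\gamma\le\varepsilon$, the set $K_\zeta(\gamma)$ is connected (possibly empty) and lies in $\{|w|\le1\}$.

The constants 1 are normalizations. If the specification is drawn as a symmetric compact subset of $\mathbb T\times\{|w|\le 1/2\}$ with nonempty connected fibers, then the distance to that set satisfies A1 and A2.

Running time counts bit operations and evaluations of $\phi$. Evaluations are requested only to an accuracy polynomial in $\varepsilon$.

Both algorithms begin with a **preliminary test**. Take $\varepsilon/16$-nets of $\mathbb T$ and of the unit disc, and evaluate $\phi$ on their product with error at most $\varepsilon/16$. If all computed values over some $\zeta$ exceed $\varepsilon/8$, then $K_\zeta(0)$ is empty on an arc, so (1) has no solution. Otherwise every $K_\zeta(\varepsilon/4)$ is nonempty, and every $K_\zeta(\varepsilon/2)$ contains a disc of radius $\varepsilon/4$. We assume the latter from now on.

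For $\varepsilon/2\le\gamma\le\varepsilon$, let $g_{\zeta,\gamma}$ be the Green's function of the unbounded component of $\mathbb C\setminus K_\zeta(\gamma)$. Its pole is at infinity, and it is extended by zero. Thus $g_{\zeta,\gamma}=\log|\Phi|$ on that component, where $\Phi$ maps the component conformally onto the exterior of the unit disc.

This function is continuous and subharmonic. It majorizes every subharmonic function that is nonpositive on $K_\zeta(\gamma)$ and at most $\log|w|+O(1)$ at infinity [17]. Comparison with discs gives

$$\log|w|\le g_{\zeta,\gamma}(w),\qquad g_{\zeta,\gamma}(w)\le H\triangleq\lceil\log(12/\varepsilon)\rceil\quad\text{if }|w|\le2. \tag{2}$$

If $\|(\zeta,w)-(\zeta',w')\|\le s$ and $\gamma+s\le\varepsilon$, then $K_\zeta(\gamma)+(w'-w)\subset K_{\zeta'}(\gamma+s)$. Hence

$$g_{\zeta',\gamma+s}(w')\le g_{\zeta,\gamma}(w). \tag{3}$$

The problem to be solved is:

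**P1.** Either establish that (1) has no solution in $H^\infty$, or find a real polynomial $q$ such that

$$g_{\zeta,\varepsilon}(q(\zeta))\le\varepsilon\quad\text{for all }\zeta\in\mathbb T. \tag{4}$$

Condition (4) does not penalize entry into a hole of the allowed set, and it penalizes entry into a long narrow inlet only weakly. Some such relaxation is necessary if $q$ is to have polynomial degree; see Section 6.

For $\varepsilon/2\le\tau\le\varepsilon$ define

$$L(\tau)\triangleq\{(\zeta,w)\in\mathbb T\times\mathbb C\mid g_{\zeta,\tau}(w)\le\tau\}.$$

Its fibers are closed Jordan domains in $\{|w|<2\}$. By (3),

$$\text{every point of }\mathbb T\times\mathbb C\text{ within distance }s\text{ of }L(\tau)\text{ lies in }L(\tau+s). \tag{5}$$

For $\tau<\varepsilon$ the set $L(\tau)$ is compact. This follows from (3) and the convergence $g_{\zeta,\tau+s}\uparrow g_{\zeta,\tau}$ as $s\downarrow0$.

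A *$\tau$-solution* is an $f\in H^\infty$ with $(\zeta,f(\zeta))\in L(\tau)$ almost everywhere. Its modulus and its Taylor coefficients are at most 2. Every solution of (1) is a $\tau$-solution.

The polynomial hull $\widehat M$ of a compact $M\subset\mathbb C^2$ is the set of points $y$ with $|R(y)|\le\max_M|R|$ for every polynomial $R$. We use the following known result.

**Hull Theorem** (Słodkowski [12]; see [11] for smooth fibers). *Let $M\subset\mathbb T\times\mathbb C$ be compact, and let each fiber be nonempty and connected, with connected complement. Then the part of $\widehat M$ over the open disc is the union of the graphs of the functions $h\in H^\infty$ with $(\zeta,h(\zeta))\in M$ almost everywhere. Each fiber of $\widehat M$ is connected or empty.*

The last assertion is used only to obtain real coefficients.

## 3. The Conceptual Algorithm.

Let $p$ be a real polynomial of degree less than $k$, with $p=0$ if $k=0$. We say that $(p,k)$ is *$\tau$-extendable* if some $\tau$-solution has the form $p+z^kh$ with $h\in H^\infty$. For $\tau<\varepsilon$ put

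$$M(p,k,\tau)\triangleq\{(\zeta,w)\mid(\zeta,\,p(\zeta)+\zeta^kw)\in L(\tau)\},$$

$$V(p,k,\tau)\triangleq\{w\mid(0,w)\in\widehat M(p,k,\tau)\}.$$

Set

$$n_0\triangleq\lceil448H/\varepsilon^2\rceil,\qquad r_0\triangleq1-1/n_0,\qquad D\triangleq n_0\lceil\log_2(16n_0/\varepsilon)\rceil .$$

**Algorithm I.**

*Data:* $\phi$, $\varepsilon$.

*Step 0:* Run the preliminary test. Set $k=0$, $p=0$, $\tau=\varepsilon/2$.

*Step 1:* If $V(p,k,\tau)$ contains no real number, report infeasibility and stop. Otherwise choose a real $w$ in it.

*Step 2:* Set $p=p+wz^k$ and $k=k+1$. If $k<D$, go to Step 1.

*Step 3:* Return $q(z)=p(r_0z)$. #

The propositions of this section and the next are proved in the Appendix.

**Proposition 1.** *Let $f$ be a $\tau$-solution, $s>0$ and $\tau+s\le\varepsilon$. If $0<1-r\le s^2/(7H)$, then $(\zeta,f(r\zeta))\in L(\tau+s)$ for all $\zeta\in\mathbb T$.* #

**Proposition 2.** *We have $w\in V(p,k,\tau)$ if and only if $(p+wz^k,k+1)$ is $\tau$-extendable, with complex $w$ allowed in this statement. If $(p,k)$ is $\tau$-extendable, then $V(p,k,\tau)$ contains a real number.* #

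**Proposition 3.** *If $(p,D)$ is $\tau$-extendable for some $\tau\le3\varepsilon/4$, then $q(z)=p(r_0z)$ satisfies (4).* #

**Theorem 1.** *Under A1 and A2, Algorithm I solves P1.*

*Proof.* By Proposition 2, a stop at $k=0$ means that there is no $\tau$-solution, and hence no solution of (1). Otherwise the same proposition shows inductively that every $(p,k)$ is extendable and that Step 1 never stops. Proposition 3 then applies. #

## 4. The Implementable Algorithm.

Put

$$\delta\triangleq1/\lceil20D/\varepsilon\rceil,\qquad\kappa\triangleq\delta^7,\qquad\sigma\triangleq\delta^{26},\qquad\nu\triangleq\delta^{62}.$$

Note that $1/\delta\ge\max\{100,\,7H,\,2D+3\}$. Let $G=\nu(\mathbb Z+i\mathbb Z)$, and let $\Xi$ be a $\nu$-net of $\mathbb T$ consisting of $O(1/\nu)$ rational points.

**Proposition 4.** *For $\varepsilon/2\le\tau\le\varepsilon-\delta$ there is a test that accepts every point of $L(\tau)$ and rejects every point outside $L(\tau+\delta)$. It runs in time polynomial in $1/\delta$.* #

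We call it the test at level $\tau$.

Let $S\subset G^2$. A point $(z,w)\in S$ is *supported in $S$* if there are $a,b\in G$, with $|a|,|b|\le\delta^{20}$, such that

$$\operatorname{dist}\big((z+\sigma\xi,\ w+a\xi+b\xi^2),\,S\big)\le5\nu\quad\text{for all }\xi\in\Xi. \tag{6}$$

Thus a small analytic disc centered at the point has its boundary close to $S$.

**Algorithm II.**

*Data:* $\phi$, $\varepsilon$.

*Step 0:* Run the preliminary test. Set $k=0$, $p=0$, $\tau=\varepsilon/2$.

*Step 1:* Let $S$ consist of all $(z,w)\in G^2$ with $|z|\le1+\kappa$ and $|w|\le1/\delta$.

*Step 2:* For each $(z,w)\in S$ with $|z|\ge1-\kappa$, put $\zeta=z/|z|$. Delete $(z,w)$ unless the test at level $\tau+3\delta$ accepts $(\zeta,p(\zeta)+\zeta^kw)$.

*Step 3:* While $S$ contains an unsupported point with $|z|\le1+\kappa/2$, delete such a point.

*Step 4:* If $S$ contains no point $(0,w)$ with $w$ real, report infeasibility and stop. Otherwise choose one.

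*Step 5:* Set $p=p+wz^k$, $k=k+1$, $\tau=\tau+5\delta$. If $k<D$, go to Step 1.

*Step 6:* Return $q(z)=p(r_0z)$. #

In the next two propositions, $k<D$, the coefficients of $p$ have modulus at most 2, and $\tau+5\delta\le3\varepsilon/4$. The set $S$ is the one left after Step 3.

**Proposition 5.** *If $(p,k)$ is $\tau$-extendable, then $S$ contains a point $(0,w)$ with $w$ real.* #

**Proposition 6.** *If $(0,w)\in S$, then $w\in V(p,k,\tau+5\delta)$.* #

Our main result is:

**Theorem 2.** *Under A1 and A2, Algorithm II solves P1 in time bounded by a fixed polynomial in $1/\varepsilon$. Any polynomial $q$ that it returns has degree $O(\varepsilon^{-2}\log^2(1/\varepsilon))$. If each $\phi(\zeta,\cdot)$ is subharmonic in $|w|<2$, then also*

$$\phi(\zeta,q(\zeta))\le6\varepsilon\quad\text{for all }\zeta\in\mathbb T. \tag{7}$$

*Proof.* If Step 4 stops at $k=0$, then (1) has no solution, by Proposition 5. Otherwise Propositions 6 and 2 show that $(p,k)$ is $\tau$-extendable after Step 5. In particular its coefficients are at most 2, and Proposition 5 applies again. By induction the algorithm reaches Step 6, with $\tau=\varepsilon/2+5D\delta\le3\varepsilon/4$. Proposition 3 gives (4).

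The numbers of points of $S$, of pairs $(a,b)$, and of points of $\Xi$ are polynomial in $1/\delta$. Step 3 deletes each point at most once. There are $D$ rounds, and $1/\delta$ is polynomial in $1/\varepsilon$. This proves the time bound.

Finally, on $|w|=2$ we have $\phi-\varepsilon\le3$ and $g_{\zeta,\varepsilon}\ge\log2$. For subharmonic $\phi$, the maximum principle therefore gives $\phi-\varepsilon\le(3/\log2)\,g_{\zeta,\varepsilon}$ on $|w|\le2$. So (4) implies (7). #

## 5. Two Design Problems.

We work in discrete time, with $z$ the delay. The proofs for this section and the next are in the Appendix.

The first problem is the single-loop case of [1]. Let $P$ be a real stable rational plant with $|P|\le B$. Let $b\ge0$ be a symmetric lower bound required of the modulus of the return difference. Suppose $P$ and $b$ are $\ell$-Lipschitz on $\mathbb T$, with $\ell\ge1$. The forbidden region $B_1\ne\mathbb C$ is open, convex and symmetric, and it contains all points within distance $c$ of $(-\infty,0]$. With $T=1+P(\zeta)w$, put

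$$\psi(\zeta,w)\triangleq\max\{\operatorname{dist}(T,\mathbb C\setminus B_1),\ \ b(\zeta)-|T|,\ \ |w|-1/2\}.$$

The three terms express stability, disturbance attenuation and a bound on controller gain.

**Theorem 3.** *Fix $B$ and $c$, and let $0<\eta\le\min\{c,1\}/2$. Suppose the sets $\{w\mid\psi(\zeta,w)\le\gamma\}$ are connected for $0\le\gamma\le\eta$. Using evaluations of $\psi$, one can do one of the following in time polynomial in $\ell/\eta$: prove that no stable controller achieves $\psi\le0$, or find a stabilizing controller with finite impulse response that achieves $\psi<\eta$.* #

The second problem is robust performance. Let $P_\lambda$ be real stable rational plants with $P_\lambda(0)=0$ and $|P_\lambda|\le B$, where $B\ge1$. They depend continuously, in the supremum norm, on a parameter $\lambda$ in a compact connected space. The dependence may be nonlinear. Let $W_1,W_2$ be symmetric weights with values in $[1/B,B]$. Suppose the plants and weights are $\ell$-Lipschitz on $\mathbb T$.

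Choose one member $P$ of the family, and write the controller as $C=Q/(1-PQ)$. With $w=Q(\zeta)$, the worst mixed sensitivity at frequency $\zeta$ is

$$J(\zeta,w)\triangleq\sup_\lambda J_\lambda(\zeta,w),\qquad J_\lambda\triangleq\frac{\big(W_1^2|1-Pw|^2+W_2^2|w|^2\big)^{1/2}}{|1+(P_\lambda-P)w|}.$$

The sublevel sets of $J(\zeta,\cdot)$ are Horowitz's allowed regions, in the coordinate $w$.

**Theorem 4.** *Let $0<\eta\le1$, and suppose the sets $\{w\mid J(\zeta,w)\le1+\gamma\}$ are connected for $0\le\gamma\le\eta$. Using evaluations of $\min\{J,3\}$, one can either prove that no linear time-invariant controller stabilizes the family with $J\le1$, or find a rational controller that stabilizes it with $J\le1+\eta$. The time is at most $C_B(\ell/\eta)^{C_0}$, where $C_B$ depends only on $B$ and $C_0$ is absolute.* #

## 6. Limitations.

Condition (4) cannot in general be replaced by (7) if the degree is to remain polynomial. Let $f_0$ be the odd real conformal map of the disc onto the rectangle $|\operatorname{Re}w|<1/4$, $|\operatorname{Im}w|<2\eta$, with $f_0'(0)>0$. Let $\phi$ be the distance to its boundary graph. A real polynomial $q$ with $\phi\le\eta$ satisfies $|\operatorname{Im}q|\le3\eta$ on $\mathbb T$, and $q(1)-q(-1)\ge1/2-2\eta$. Harmonic conjugation has supremum norm $O(\log d)$ on trigonometric polynomials of degree $d$. Hence $\log\deg q$ is at least a constant multiple of $1/\eta$.

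The two structural hypotheses of Theorem 2 are also needed. The Exponential Time Hypothesis (ETH) implies that, for some $s_0>0$, 3-colorability of graphs on $N$ vertices cannot be decided in time $O(2^{s_0N})$ [18].

**Theorem 5.** *Assume ETH. Consider the task of either establishing that (1) is infeasible or returning a real polynomial satisfying (7). No algorithm does this in time polynomial in $1/\varepsilon$ for either of the following classes:*

*(i) functions $\phi$, subharmonic in $w$, that satisfy A1 and A2 except for connectedness;*

*(ii) functions $\phi$, plurisubharmonic in $w\in\mathbb C^2$, that satisfy A1 and A2 with $|w|$ the Euclidean norm, and have contractible sublevel sets $K_\zeta(\gamma)$ for $0\le\gamma\le\varepsilon$.* #

For several loops, [1] enforces stability by keeping the determinant of the return difference outside a fixed region. When that region contains the negative real axis, the constraint has a large cost, whatever algorithm is used. We state this in continuous time.

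**Theorem 6.** *Let $T(s)$ be a real stable rational $m\times m$ matrix. Suppose that*

$$\det T(i\omega)\notin(-\infty,0]\ \ \text{for all }\omega,\qquad\|T(i\omega)-I\|\le W/|\omega|\ \ \text{for }\omega\ne0,$$

*and that $\|T(i\omega)^{-1}\|\le\mu$ for $|\omega|\le\omega_c$, where $\mu^{m/2}\le1/7$. Then*

$$W\ge\frac{\omega_c}{7m}\,\mu^{-m/2}.\qquad\#$$

By comparison, $T(s)=(1+W/(s+\omega_c))I$ has a stable inverse and gives the same attenuation with $W=\sqrt2\,\omega_c/\mu$, for every $m$.

## 7. Conclusion.

For one unknown transfer function, connectedness of the allowed sets can take the place of convexity. With tolerance measured as in (4), the design can be built one coefficient at a time, in polynomial time and without backtracking. A report of infeasibility applies to every controller order. Under ETH, this fails for disconnected sets and for two unknowns.

Two questions remain. The first is whether the exponent can be reduced to a practical size. The second is whether rational outputs, with poles close to the circle, permit ordinary tolerance in polynomial time when the allowed sets have holes or long narrow inlets.

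## References

1. E. Polak and D. Q. Mayne, "An algorithm for optimization problems with functional inequality constraints," Memorandum ERL-M456, University of California, Berkeley, 1974.
2. I. M. Horowitz and M. Sidi, "Synthesis of feedback systems with large plant ignorance for prescribed time-domain tolerances," Int. J. Control, Vol. 16, 1972.
3. J. W. Helton and O. Merino, *Classical Control Using $H^\infty$ Methods*, SIAM, 1998.
4. S. Boyd and C. Barratt, *Linear Controller Design: Limits of Performance*, Prentice-Hall, 1991.
5. A. Rantzer and A. Megretski, "A convex parameterization of robustly stabilizing controllers," IEEE Trans. Automatic Control, Vol. 39, 1994.
6. Y. Chait, Q. Chen and C. V. Hollot, "Automatic loop-shaping of QFT controllers via linear programming," J. Dynamic Systems, Measurement, and Control, Vol. 121, 1999.
7. C.-M. Fransson, T. Wik, B. Lennartson, M. Saunders and P.-O. Gutman, "Nonconservative robust control: optimized and constrained sensitivity functions," IEEE Trans. Control Systems Technology, Vol. 17, 2009.
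8. P. Apkarian and D. Noll, "Nonsmooth $H_\infty$ synthesis," IEEE Trans. Automatic Control, Vol. 51, 2006.
9. J. Löfberg, "Static output-feedback stabilization is NP-hard," arXiv:2609.16886, 2026.
10. J. W. Helton and D. E. Marshall, "Frequency domain design and analytic selections," Indiana Univ. Math. J., Vol. 39, 1990.
11. F. Forstnerič, "Polynomial hulls of sets fibered over the circle," Indiana Univ. Math. J., Vol. 37, 1988.
12. Z. Słodkowski, "Polynomial hulls in $\mathbb C^2$ and quasicircles," Ann. Scuola Norm. Sup. Pisa (4), Vol. 16, 1989.
13. M. A. Whittlesey, "Polynomial hulls and $H^\infty$ control for a hypoconvex constraint," arXiv:math/0001039, 2000.
14. P. Saint-Pierre, "Approximation of the viability kernel," Appl. Math. Optim., Vol. 29, 1994.
15. E. A. Poletsky, "Holomorphic currents," Indiana Univ. Math. J., Vol. 42, 1993.
16. P. W. Jones, "$L^\infty$ estimates for the $\bar\partial$ problem in a half-plane," Acta Math., Vol. 150, 1983.
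17. T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.
18. R. Impagliazzo, R. Paturi and F. Zane, "Which problems have strongly exponential complexity?," J. Comput. System Sci., Vol. 63, 2001.
19. Z. Nehari, "On bounded bilinear forms," Ann. of Math., Vol. 65, 1957.

## Appendix

**Proof of Proposition 1.** Fix $\zeta$. The function $v=g_{\zeta,\tau+s}\circ f$ is subharmonic, and $0\le v\le H$ by (2). By (3), its boundary value is at most $\tau$ at almost every $\zeta'$ with $|\zeta'-\zeta|\le s$.

The Poisson kernel at $r\zeta$ is at most $8(1-r)/|\zeta'-\zeta|^2$. So the rest of the circle has harmonic measure at most $7(1-r)/s$. Hence $v(r\zeta)\le\tau+7H(1-r)/s\le\tau+s$. #

**Proof of Proposition 2.** The set $M(p,k,\tau)$ is compact, and its fibers are closed Jordan domains. By the Hull Theorem, $V(p,k,\tau)$ is the set of values $h(0)$ for which $p+z^kh$ is a $\tau$-solution. This is the first assertion.

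The same theorem says that this set is connected. It is invariant under conjugation, since $h(z)$ may be replaced by $\overline{h(\bar z)}$. If nonempty, it therefore meets the real axis. #

**Proof of Proposition 3.** Let $f$ be a $\tau$-solution extending $p$. Proposition 1, with $s=\varepsilon/8$, puts the graph of $f(r_0\zeta)$ in $L(7\varepsilon/8)$. Also

$$|f(r_0\zeta)-q(\zeta)|\le2\sum_{j\ge D}r_0^j\le2n_0e^{-D/n_0}\le\varepsilon/8.$$

Now apply (5). #

**Proof of Proposition 4.** Let $(\zeta,w)$ be given, and reject it if $|w|>2$. Put $t=\delta/10$, and let $A$ be the square lattice of mesh $t^2$ in the disc of radius 2. By sampling $\phi$, find a set $E$ with

$$A\cap K_\zeta(\tau+t)\subset E\subset A\cap K_\zeta(\tau+3t).$$

Consider the functions

$$v(x)=c_0+\sum_{a\in A}\mu_a\log\max\{|x-a|,t\},\qquad c_0\in\mathbb R,\quad\mu_a\ge0,\quad\sum\mu_a=1.$$

Let $v^*$ be the maximum of $v(w)$ subject to $v\le0$ on $E$. This is a linear program of polynomial size.

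Each feasible $v$ is subharmonic and $1/t$-Lipschitz. Every point of $K_\zeta(\tau)$ is within $t^2$ of $E$, so $v\le t$ there. Therefore $v^*\le g_{\zeta,\tau}(w)+t$.

Conversely, $g_{\zeta,\tau+4t}$ is a constant plus the logarithmic potential of a probability measure on the unit disc. Average it over circles of radius $t$. The result majorizes $g_{\zeta,\tau+4t}$, vanishes on $E$, and has kernel $\log\max\{|x-a|,t\}$. Moving the measure to the nearest lattice points changes it by at most $t$. Subtracting $t$ then gives a feasible $v$. So $v^*\ge g_{\zeta,\tau+4t}(w)-2t$.

Round the coefficients of the program to within $t/2$, which changes its value by at most $t$. Accept if the computed value is at most $\tau+2t$. Every point of $L(\tau)$ is accepted, and every accepted point lies in $L(\tau+5t)$. #

**Proof of Proposition 5.** By Proposition 2 there is a $\tau$-solution $f=p+z^kh_0$ with $h_0(0)$ real. We have $|h_0|\le2D+2$. Put $r=1-\delta^3$ and $h(z)=r^kh_0(rz)$. Then $f(r\zeta)=p(r\zeta)+\zeta^kh(\zeta)$. Since $|p'|\le\delta^{-2}$ on the disc, Proposition 1 and (5) give

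$$(\zeta,\,p(\zeta)+\zeta^kh(\zeta))\in L(\tau+2\delta)\quad\text{for all }\zeta\in\mathbb T. \tag{8}$$

The function $h$ is analytic and bounded by $2D+2$ on $|z|<1+\delta^3$. By Cauchy's estimates,

$$|h^{(j)}(z_0)|/j!\le\delta^{-5j}\qquad(j\ge1,\ |z_0|\le1+2\kappa). \tag{9}$$

Let $S^*$ consist of the points $(z,w)\in G^2$ with $|z|\le1+\kappa$ that lie within $\nu$ of some point $(z_0,h(z_0))$. All of them are present after Step 1. If $|z|\ge1-\kappa$ and $\zeta=z/|z|$, then

$$|w-h(\zeta)|\le\nu+2\kappa\delta^{-5}\le\delta.$$

By (8) and (5), Step 2 deletes no point of $S^*$.

Now let $(z,w)\in S^*$ with $|z|\le1+\kappa/2$. Choose $a,b\in G$ nearest to $\sigma h'(z_0)$ and $\sigma^2h''(z_0)/2$. By (9), $|a|,|b|\le\delta^{20}$, and the quadratic Taylor remainder at radius $\sigma$ is at most $2\delta^{63}\le\nu$. So the point in (6) is within $4\nu$ of $(z_0+\sigma\xi,h(z_0+\sigma\xi))$, which is within $\nu$ of $S^*$.

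Thus $(z,w)$ is supported in $S^*$, and Step 3 never deletes a point of $S^*$. Since $h(0)$ is real, $S^*$ contains a point $(0,w)$ with $w$ real. #

For Proposition 6, write $M=M(p,k,\tau+5\delta)$ and $\rho=\delta^9$. Define the compact set

$$\widetilde S\triangleq\{(z,w)+e\mid(z,w)\in S,\ e\in\mathbb C^2,\ \|e\|\le\rho\exp|z|^2\}.$$

The variable radius is what absorbs the grid errors.

**Fact 1.** *Let $y=(y_1,y_2)\in\widetilde S$ with $|y_1|\le1$. There is an entire map $\Psi=(\Psi_1,\Psi_2)$ such that:*

*(i) $\Psi(0)=y$ and $\Psi_1'(0)\ne0$;*

*(ii) $\Psi(\mathbb T)\subset\widetilde S$;*

*(iii) $\Psi(\xi)\in M$ whenever $|\xi|\le1$ and $|\Psi_1(\xi)|=1$.*

*Proof.* Write $y=(z,w)+e$ as in the definition. Then $\|e\|\le3\rho$, so $|z|\le1+\kappa/2$ and $(z,w)$ is supported. With $a,b$ from (6), put

$$\Psi(\xi)=(z+\sigma\xi,\ w+a\xi+b\xi^2)+e\exp(2\sigma\bar z\xi).$$

Since $\Psi_1'(0)=\sigma(1+2\bar ze_1)$, (i) holds.

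Let $|\xi|=1$. Because $\Xi$ is a $\nu$-net, the first term of $\Psi(\xi)$ is within $6\nu$ of some $(z',w')\in S$. Moreover

$$|\exp(2\sigma\bar z\xi)|=\exp\big(|z+\sigma\xi|^2-|z|^2-\sigma^2\big),\qquad|z+\sigma\xi|^2\le|z'|^2+18\nu.$$

We have $18\nu\le\sigma^2/2$ and $6\nu\le\rho\sigma^2/4$. Hence

$$\|\Psi(\xi)-(z',w')\|\le6\nu+\rho\exp\big(|z'|^2-\sigma^2/2\big)\le\rho\exp|z'|^2.$$

This proves (ii).

For $|\xi|\le1$, the point $\Psi(\xi)$ is within $\kappa$ of $(z,w)$. Suppose $\Psi(\xi)=(\zeta',w')$ with $|\zeta'|=1$. Then $(z,w)$ passed Step 2, so $(\zeta,p(\zeta)+\zeta^kw)\in L(\tau+4\delta)$ for $\zeta=z/|z|$. Also $|\zeta'-\zeta|\le2\kappa$, and

$$|p(\zeta')+\zeta'^kw'-p(\zeta)-\zeta^kw|\le4\kappa\delta^{-2}+\kappa\le\delta.$$

Now (5) gives (iii). #

**Proof of Proposition 6.** Let $Y=\widetilde S\cap\{|y_1|\le1\}$. It suffices to show that $Y\subset\widehat M$. Otherwise there are a polynomial $R$ and a small $t>0$ such that $u(y)=|R(y)|+t|y_1|^2$ satisfies $\max_Yu>\max_Mu$.

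Let $y$ maximize $u$ on $Y$, and take $\Psi$ from Fact 1. By (iii), $|y_1|<1$. Let $\Omega$ be the component containing 0 of $\{\xi\mid|\xi|<1,\ |\Psi_1(\xi)|<1\}$. By (ii) and (iii), $\Psi(\partial\Omega)\subset Y\cup M$.

The subharmonic function $u\circ\Psi$ therefore attains its maximum over $\overline\Omega$ at 0. But $\Psi_1'(0)\neq0$, so its mean over a small circle about 0 strictly exceeds its value at 0. This is a contradiction. #

**Fact 2.** *Let $K\subset\{|w|\le R_0\}$ be compact, with Green's function $g$. Suppose a path outside $K$ joins $w$ to $\{|w|\ge2R_0\}$ and has $\int|dx|/\operatorname{dist}(x,K)\le l$. Then $g(w)\ge e^{-2l}\log2$.*

*Proof.* At the end of the path $g\ge\log2$. Along it, Harnack's inequality gives $|\nabla\log g|\le2/\operatorname{dist}(\cdot,K)$. #

**Proof of Theorem 3.** Apply Theorem 2 to $\phi=\psi/\ell_1$, where $\ell_1=3\ell+B+1$ and $\ell_1\varepsilon\le\eta/2$. Suppose $|w|<2$ and $\psi(\zeta,w)\ge\eta$. We construct a path for Fact 2, stopping it when $|w|=2$.

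If the third term of $\psi$ is at least $\eta$, move radially outward. This gives $l=O(\log(1/\eta))$.

Otherwise $P(\zeta)\ne0$, since $K_\zeta(\varepsilon)$ is nonempty. The integral in Fact 2 is invariant under similarities, so we compute it in the $T$-plane. There the first two terms of $\psi$ are 1-Lipschitz. Follow $(1-s)T$ for $0\le s\le1$, and then the negative real axis. Each part has length at most $1+2B$.

If the first term of $\psi$ starts at $\eta$ or more, concavity keeps it at least $(1-s)\eta+sc$ on the first part. If the second term does, it stays at least $\eta+s|T|$. On the negative axis the first term is at least $c$. Thus $l\le C\log(1/\eta)$, where $C$ depends only on $B$ and $c$.

Choose $\varepsilon=\eta^{C'}/(2\ell_1)$ with $C'$ large enough. Then Fact 2 and (4) force $\psi(\zeta,q(\zeta))<\eta$. In particular, $1+Pq$ avoids $(-\infty,0]$ on $\mathbb T$. By the argument principle it has no zero in the closed disc. #

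**Proof of Theorem 4.** Constants with subscripts depend only on $B$. The numerator of $J_\lambda$ is at least $1/(2B^2)$. Where $J\le3$, the nominal plant gives $|w|\le3B$, and every denominator is at least $1/(6B^2)$. So $\min\{J,3\}$ is $C_1$-Lipschitz in $w$ and $C_1\ell$-Lipschitz in $\zeta$. Therefore

$$\phi(\zeta,w)=\big(\min\{J(\zeta,3Bw),3\}-1\big)/(C_2\ell)$$

satisfies A1 and A2 when $C_2\ell\varepsilon\le\eta/2$. Every controller that stabilizes $P$ has $Q\in H^\infty$, so a report of infeasibility is correct.

Fix $\zeta$, put $a=1+C_2\ell\varepsilon$, and let $g$ be the Green's function of $\{J\le a\}$. In the Möbius coordinate $u=w/(1+(P_\lambda-P)w)$,

$$J_\lambda^2=W_1^2|1-P_\lambda u|^2+W_2^2|u|^2=\alpha^2|u-u_0|^2+j^2$$

for suitable $\alpha>0$, $u_0$ and $0\le j<a$. Hence $\{J_\lambda\ge3\}$ is a disc on the sphere containing $-1/(P_\lambda-P)$.

These points form a connected set containing $\infty$, so the union $Z$ of the discs is connected. Its distance from $\{J\le a\}$ is at least $1/C_1$. A Harnack chain of bounded length therefore gives $g\ge c_3>0$ on $Z$.

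On the annulus $a<J_\lambda<3$, the minimum principle and the concavity of the logarithm give

$$g\ge c_3\,\frac{\log\big((J_\lambda^2-j^2)/(a^2-j^2)\big)}{\log\big((9-j^2)/(a^2-j^2)\big)}\ge c_3\,\frac{J_\lambda^2-a^2}{9-a^2}\ge\frac{c_3}{4}(J_\lambda-a).$$

Take also $\varepsilon\le c_3\eta/8$. Then (4) gives $J\le1+\eta$ for $Q=3Bq$.

Consequently $1+(P_\lambda-P)Q$ never vanishes on $\mathbb T$. Its winding number is continuous in $\lambda$ and is zero for the nominal plant. So it has no zeros in the disc, and $C=Q/(1-PQ)$ stabilizes every $P_\lambda$. #

**Proof of Theorem 5.**

*(a) A discrete problem.* Fix $s$, and split the $N$ vertices of a graph into $s$ nearly equal groups. Introduce a variable for each of the $k=\binom s2$ pairs of groups. Its values are the proper 3-colorings of the union of that pair, numbered within $\{1,\dots,n\}$, where $n=3^{2\lceil N/s\rceil}$. We may assume that each variable has a value.

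If variables $i\ne j$ share a group, let $x_{ij}(v)\in\{1,\dots,n\}$ number the coloring of that group given by the value $v$ of $i$. Otherwise put $x_{ij}=0$. The graph is 3-colorable exactly when the integer

$$E(\mathbf v)=\sum_{i<j}\big(x_{ij}(v_i)-x_{ji}(v_j)\big)^2$$

vanishes for some assignment $\mathbf v$. Below, $n$ is large. Implied factors may depend on $k$, but all exponents are absolute. Put $t=n^{-4}$.

*(b) Encoding $E$ in a Hankel norm.* Choose $k$ disjoint closed arcs in the open upper half circle. Let $I_i$ be the $i$-th arc together with its mirror image. For functions $e,e'$ on $\mathbb T$ with real Fourier coefficients, put

$$[e,e']=\sum_{m\ge1}\hat e(-m)\,\hat e'(-m).$$

Between functions supported on $I_i$ and on $I_j$, this form has the Cauchy kernel $\zeta/(\zeta'-\zeta)$. It therefore has infinite rank, and it remains nonzero after finitely many linear conditions are imposed on each side.

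Treating one pair at a time, we can thus choose continuous piecewise linear functions $e_{ij}$ with real Fourier coefficients, supported on $I_i$, such that $\hat e_{ij}(-1)=0$ and $[e_{ij},e_{ji}]=-1$. All other pairings between functions on different sets $I_i$ are made zero. Choose also a function $e_i$ of the same kind on $I_i$ with $\hat e_i(-1)=1$.

These functions depend only on $k$. Their coefficients solve fixed linear systems whose entries are explicit integrals, so they can be computed to accuracy $n^{-O(1)}$ in time $n^{O(1)}$.

Define

$$f_{i,v}=\sum_jx_{ij}(v)e_{ij},\qquad b_{i,v}=f_{i,v}+t\Big(\sum_jx_{ij}(v)^2-[f_{i,v},f_{i,v}]\Big)e_i.$$

For an assignment $\mathbf v$, put $b=\sum_ib_{i,v_i}$, $u_{\mathbf v}=\bar\zeta+tb$, and $\beta_m=\hat b(-m-1)$. The Fourier coefficients of $b$ have absolute sum $O(n)$.

The real symmetric Hankel matrix $\Gamma=(\hat u_{\mathbf v}(-m-m'-1))_{m,m'\ge0}$ is a perturbation, of norm $O(tn)$, of a rank-one projection. Second-order perturbation of the simple eigenvalue 1 gives

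$$\|\Gamma\|=1+t\beta_0+t^2\sum_{m\ge1}\beta_m^2+O(t^3n^3)=1+t^2E(\mathbf v)+O(t^2/n). \tag{10}$$

The Rayleigh quotient of $x=(1,t\beta_1,t\beta_2,\dots)$ has the same expansion. By Nehari's theorem [19], $\|\Gamma\|=\operatorname{dist}(u_{\mathbf v},H^\infty)$.

*(c) The specification.* Let $O_i$ be the real outer function with modulus 1 on $I_i$ and $t^3$ elsewhere. Put $R=1+t^2/4$. For $\zeta\in I_i$, let $A_\zeta$ be the union, over the values $v$ of $i$, of the closed discs of radius $R$ centered at

$$\bar\zeta+tb_{i,v}(\zeta)+10vO_i(\zeta).$$

For other $\zeta$, let $A_\zeta$ be the closed disc of radius $R$ about $\bar\zeta$. Let $g_\zeta$ be the Green's function of $A_\zeta$. Let $\chi$ be the piecewise linear cutoff that is 0 within $t^3$ of the ends of the arcs and 1 beyond $2t^3$. Put

$$\psi_1(\zeta,w)=\chi(\zeta)g_\zeta(w)+\log^+\big(|w|/(20n)\big),\qquad|w|\le80n.$$

This function is nonnegative, symmetric, and subharmonic in $w$.

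Comparison with a single disc gives $g_\zeta\le\operatorname{dist}(\cdot,A_\zeta)$. By the extremal property, $g_\zeta$ is then 1-Lipschitz, both in $w$ and under displacement of the discs. So $\psi_1$ has Lipschitz constant $n^{O(1)}$. The linear program of Proposition 4 evaluates it in polynomial time.

The centers lie within $1/10$ of collinear points spaced at least 10 apart. From a point at distance at least $t^2/4$ from $A_\zeta$, move radially away from the nearest disc for one unit, and then perpendicularly away from that line. Fact 2 gives

$$g_\zeta(w)\ge n^{-C}\quad\text{if }\operatorname{dist}(w,A_\zeta)\ge t^2/4, \tag{11}$$

where $C$ is absolute.

*(d) Colorable graphs.* Suppose $E(\mathbf v)=0$. By (10) there is $F_0\in H^\infty$ with $|F_0-u_{\mathbf v}|\le1+t^2/8$. Then $F=F_0+10\sum_iv_iO_i$ satisfies $F(\zeta)\in A_\zeta$ and $|F|\le20n$ almost everywhere. So $\psi_1(\zeta,F(\zeta))=0$.

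*(e) Noncolorable graphs.* Suppose a real polynomial $F$ satisfies $\psi_1(\zeta,F(\zeta))<n^{-C}$ on $\mathbb T$. By (11), continuity and symmetry, $F$ stays near the disc of a single value $v_i$ on $I_i\cap\{\chi=1\}$.

Put $F_0=F-10\sum_iv_iO_i$. Where $\chi=1$ we have $|F_0-u_{\mathbf v}|\le1+t^2/2+O(nt^3)$. The remaining set has measure $O(t^3)$, and the difference is $O(n)$ there.

The function $X(\zeta)=\sum_m x_m\zeta^m$ is bounded by 2. Integrating against normalized arc length,

$$x^{\mathsf T}\Gamma x=\int_{\mathbb T}(u_{\mathbf v}-F_0)\,\zeta X^2\le\big(1+t^2/2+O(nt^3)\big)\|x\|_2^2 .$$

The expansion (10) now forces $E(\mathbf v)=0$. So no such $F$ exists for a noncolorable graph.

Let $\phi_1(\zeta,w)$ be $\psi_1(\zeta,40nw)$ divided by a polynomial bound for its Lipschitz constant. Take $\varepsilon=n^{-C'}$, with $C'$ a large absolute constant. By (d) and (e), an algorithm for class (i) reports infeasibility exactly when the graph is not 3-colorable. If it runs in polynomial time, it decides 3-colorability in time $O(n^{C''})=O(3^{2C''N/s})$, with $C''$ independent of $s$. For large $s$ this contradicts ETH.

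*(f) Two unknowns.* Put

$$\phi_2(\zeta,w_1,w_2)=\tfrac1{20}\max\{\phi_1(\zeta,w_1)-6\operatorname{Re}(\zeta w_2),\ \ |w_1|-\tfrac12,\ \ |w_2|-\tfrac12\}.$$

This function is plurisubharmonic and satisfies A1. For small $\gamma\ge0$ its sublevel sets lie in the unit ball. Moving $w_2$ straight to $\bar\zeta/2$ retracts each of them onto a disc, so they are contractible. A solution for $\phi_1$ gives one for $\phi_2$, with second component zero.

Conversely, let real polynomials $(q_1,q_2)$ achieve $\phi_2\le6\varepsilon$. Since $\zeta q_2$ has mean zero, the nonnegative function $\phi_1(\zeta,q_1(\zeta))$ has mean at most $120\varepsilon$. Subharmonicity, A1 and the Poisson formula give

$$\phi_1(\zeta,q_1(r\zeta))\le\frac{240\,\varepsilon}{1-r}+\sqrt{2(1-r)} .$$

For $1-r=\varepsilon^{2/3}$ this is $O(\varepsilon^{1/3})$. With $C'$ increased, (e) applies to $40n\,q_1(rz)$, and (ii) follows. #

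**Proof of Theorem 6.** We use Kolmogorov's weak-type argument. The closed Nyquist curve of $\det T$ avoids $(-\infty,0]$, so it has winding number zero about each point of that ray. Hence $\det T$ omits the ray in the right half plane, and $F=(\det T)^{1/2}$ has positive real part there.

The maximum principle, applied to $s(T(s)-I)$, gives $\|T(mW)-I\|\le1/m$. Therefore $0<F(mW)\le\sqrt e$. On the band $|\omega|\le\omega_c$ we have $|F(i\omega)|\ge R\triangleq\mu^{-m/2}$.

The bounded harmonic function $\operatorname{Re}\big(2F/(F+R)\big)$ is nonnegative, and it is at least 1 wherever $|F|\ge R$. Evaluating its Poisson integral at $s=mW$ gives

$$\frac2\pi\arctan\frac{\omega_c}{mW}\le\frac{2\sqrt e}{R}.$$

Since $R\ge7$, the arctangent is less than $\pi/4$. Using $\arctan x\ge\pi x/4$ on $[0,1]$, we obtain $\omega_c/(mW)\le4\sqrt e/R\le7/R$. #
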